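# The Settling Time of Variable Step-Size LMS Algorithms with Gaussian Data and a Fixed Number of Taps

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how fast a variable step-size LMS (VSLMS) algorithm can converge with independent Gaussian data and noise of known covariance, when the step-size may take any non-negative value. We count the samples needed to reach a prescribed misadjustment from a large initial error. For every input covariance, we find this number for the best fixed, deterministic, prior (past-dependent), and posterior (present-dependent) step-size rule, up to factors that depend only on the number of taps $d\ge2$ and on the misadjustment. For deterministic step-size, the time constant is the product of all the logarithmic gaps between successive eigenvalues. For prior step-size, it is the largest product of nonadjacent gaps. In the worst case over inputs with eigenvalue spread $\kappa$, the four time constants have orders $\kappa$, $(\ln\kappa)^{d-1}$, $(\ln\kappa)^{\lfloor d/2\rfloor}$, and $1$. Hence, with three or more taps, feedback from past data can outperform every predetermined schedule by an unbounded factor.

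The lower bounds cover every rule in each class. The data-dependent rules that attain them use a least squares estimate internally, and are not offered as low-complexity algorithms.

**Index Terms**—Adaptive filtering, convergence rate, eigenvalue spread, variable step-size.

## I. INTRODUCTION

The main weakness of the LMS algorithm is that its time constant grows in proportion to the eigenvalue spread of the input. VSLMS algorithms, such as those in [2] and [3], seek faster convergence with the update

$$w(k+1)=w(k)+\alpha_ke_kx(k),\qquad k=0,1,\ldots \tag{1}$$

Here $x(k)$ is the data vector, $e_k$ is the error, and the scalar $\alpha_k$ is chosen by some rule.

Gelfand, Wei, and Krogmeier [1] sorted such rules into four nested classes. A step-size is *fixed* if it is constant and *deterministic* if it does not depend on the data. It is *prior* if it depends on the data and errors before time $k$, and *posterior* if it may also depend on those at time $k$. They studied the worst rule in each class, asking which step-size intervals make all of its members stable.

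The purpose of varying the step-size is speed, and this concerns the best rule in each class. How much of the dependence on eigenvalue spread can a scalar step-size remove? Does it help to let the step-size depend on the data?

We answer both questions for a fixed number of taps $d\ge 2$ and independent Gaussian data and noise with known statistics. Let $\lambda_1\ge\cdots\ge\lambda_d>0$ be the eigenvalues of the input covariance, and put

$$\kappa=\lambda_1/\lambda_d,\qquad L_j=1+\ln(\lambda_j/\lambda_{j+1}),\quad j=1,\ldots,d-1.$$

Let $\tau$ be the number of samples needed to bring the excess mean-square error (MSE) from $S$ times the noise power down to a fixed fraction of the noise power. For $S\ge\max\{\kappa,d^2\}$, we show that

$$\tau_{\rm fixed}\asymp\kappa\ln S,\qquad\quad \tau_{\rm deterministic}\asymp\Big(\prod_{j=1}^{d-1}L_j\Big)\ln S,$$

$$\tau_{\rm prior}\asymp\Big(\max_I\prod_{j\in I}L_j\Big)\ln S,\qquad\quad \tau_{\rm posterior}\asymp\ln S.$$

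The maximum is over subsets $I$ of $\{1,\ldots,d-1\}$ that contain no two consecutive integers. The implied constants depend on $d$ and on the target fraction, but not on the covariance.

### A. Comments on Earlier Work and on the Methods

With exact gradients, it has long been known that steps outside the stability interval accelerate convergence [5]; see [6] and [7] for modern developments. Oymak [8] obtained a logarithmic dependence on $\kappa$ for spectra with two clusters.

The closest earlier work is that of Kelner *et al.* [9]. They nest long and short steps recursively to obtain polylogarithmic bounds for spectra with several clusters, and they give a version for stochastic least squares that averages a batch of samples at each step. The nesting in our deterministic schedule is their idea. What we add for that class is the exact order for the single-sample recursion (1), with a matching lower bound for every covariance.

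Among other stochastic results, momentum gives a time constant of order $\sqrt\kappa$ for fixed $d$ [10]. Long-step schedules for stochastic gradient methods are studied in [11] and [12], and optimal schedules for power-law spectra in [13]. These works use predetermined step-sizes. We know of no earlier determination of the best order achievable with prior step-size, which is our main result.

The two products arise as follows. A step of order $1/\lambda_{j+1}$ reduces mode $j+1$ only if the faster modes have first been made very small, and it then excites them again. A deterministic schedule must therefore halve mode $j$ about $L_j$ times for each such step. This gives the recursion $D_{j+1}=L_jD_j$.

A prior rule has another way to shrink mode $j$. It can inject gradient noise in proportion to the current size of that mode. This drives the mode toward zero with high probability, an instance of stabilization by noise [14]. The faster modes then only have to keep pace, and the recursion becomes $F_{j+1}=\max\{F_j,L_jF_{j-1}\}$.

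The device cannot be applied to two modes at once, because $\ln|y|$ is subharmonic in two or more dimensions. This fact is the basis of the matching lower bound.

## II. THE SET-UP

Consider (1) with $d\ge2$ taps, a known initial weight $w(0)$, and

$$e_k=z_k-x(k)^T(w(k)-w^*).$$

We make the following assumptions.

A1) The regressors $x(k)$ are independent real Gaussian vectors with mean zero and positive definite covariance $R$.

A2) The noise samples $z_k$ are independent Gaussian variables with mean zero and variance $\sigma^2>0$, and are independent of the regressors.

A3) The step-sizes are non-negative. A rule may use $R$, $\sigma$, and the numbers $S$ and $\mathcal M$ below, but not $w^*$.

Let $J(k)=(w(k)-w^*)^TR(w(k)-w^*)$, so that $E\{J(k)\}$ is the excess MSE. Fix a misadjustment $\mathcal M\in(0,1]$. The *settling time* $\tau_{\mathcal A}$ of a step-size class $\mathcal A$ is the least $n$ for which some rule in $\mathcal A$ satisfies

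$$E\{J(n)\}\le\mathcal M\sigma^2\quad\text{for all }w^*\text{ with }J(0)\le S\sigma^2.$$

We write $a\asymp b$ if $a/b$ lies between positive constants depending only on $d$ and $\mathcal M$. The letters $c,C$ denote constants of this kind, and $C(\delta)$ may also depend on $\delta$. No constant depends on $R$, $\sigma$, or $S$. We write $|\cdot|$ for the Euclidean norm and $\|X\|_2=(E|X|^2)^{1/2}$.

Define $D_0=D_1=F_0=F_1=1$ and

$$D_{j+1}=L_jD_j,\qquad F_{j+1}=\max\{F_j,\;L_jF_{j-1}\}.$$

Then $D_d$ and $F_d$ are the two products displayed in Section I.

Write $R=U\Lambda U^T$ with $U$ orthogonal and $\Lambda={\rm diag}(\lambda_1,\ldots,\lambda_d)$. We use the *state* $u=\Lambda^{-1/2}U^T(w-w^*)$ and the standard Gaussian vector $g=\Lambda^{-1/2}U^Tx$. With a prime denoting the next value, (1) becomes

$$u'=u+\alpha eg,\qquad e=z-\sum_i\lambda_ig_iu_i,\qquad J=\sum_i\lambda_i^2u_i^2. \tag{2}$$

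Let $m=J+\sigma^2$ be the conditional variance of $e$, and let $s_i=\alpha\lambda_i$. For a prior step-size, Gaussian moment factoring gives, conditionally on the past,

$$Eu_i'=(1-s_i)u_i,\qquad Eu_i'^2=(1-2s_i+2s_i^2)u_i^2+\alpha^2m. \tag{3}$$

Since $m\ge\lambda_i^2u_i^2$, it follows that

$$Eu_i'^2\le(1-2s_i)u_i^2+3\alpha^2m, \tag{4}$$

$$Eu_i'^2\ge\max\{f(s_i)u_i^2,\ \alpha^2m\},\qquad f(s)=1-2s+3s^2. \tag{5}$$

For $s\ge0$, we have $f(s)\ge2/3$, $f(s)\ge2s^2$, and $\ln f(s)\ge1-1/f(s)\ge-3s$.

## III. SETTLING TIME FOR FIXED AND DETERMINISTIC STEP-SIZE

The first theorem is classical in substance (see [4]) and serves as a baseline.

**Theorem 1:** Under A1)–A3), if $S\ge d^2$, then $\tau_{\rm fixed}\asymp\kappa\ln S$.

**Theorem 2:** Under A1)–A3), if $S\ge d^2$, then

$$\tau_{\rm deterministic}\asymp D_d\ln S.$$

The upper bound is attained by a periodic schedule that depends only on $\lambda_1,\ldots,\lambda_d$ and $\mathcal M$.

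*Remark 1:* Steps outside the fixed step-size stability interval are essential. If a prior rule has $\alpha_k\le1/\lambda_1$ for all $k$, then (5) gives $Eu_d(n)^2\ge e^{-3n/\kappa}u_d(0)^2$. Such a rule needs at least $(\kappa/3)\ln S$ samples.

We now prove these theorems.

*Proof of Theorem 1:* If $\alpha>1/\lambda_1$, then $Eu_1^2$ does not decrease, by (5). Otherwise Remark 1 applies. This proves the lower bound.

For the upper bound, take $\alpha=\epsilon/\lambda_1$ with $\epsilon=\mathcal M/(4d)$, and let $Y=\max_i\lambda_i^2Eu_i^2$. By (3),

$$\lambda_i^2Eu_i'^2\le(1-s_i)Y+s_i\epsilon(dY+\sigma^2)\le(1-s_i/2)Y+s_i\epsilon\sigma^2.$$

So the positive part of $Y-2\epsilon\sigma^2$ is multiplied by at most $1-\epsilon/(2\kappa)$ at each step. Since $EJ\le dY$, the theorem follows. □

The lower bounds in Theorems 2 and 3 share one inequality. A set of *cuts* $j_1<\cdots<j_p$ in $\{1,\ldots,d-1\}$ divides the modes into blocks

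$$B_q=\{j_q+1,\ldots,j_{q+1}\},\qquad q=0,\ldots,p,$$

where $j_0=0$ and $j_{p+1}=d$. Let $\lambda_q^+$ and $\lambda_q^-$ be the largest and smallest eigenvalues in $B_q$. For $\alpha\ge0$, put

$$\gamma_q=\ln\max\{1,\alpha\lambda_q^-\},\qquad \mu_0=1,\qquad \mu_q=\min\{1,\alpha\lambda_q^+\}^{1/16}\quad(q\ge1).$$

**Lemma 1:** Let $A\ge7$, $\pi_p=1$, and $\pi_{q-1}=2A\pi_q/L_{j_q}$. If numbers $\Delta_q$ satisfy

$$\Delta_q\ge\gamma_q-A\mu_q,\qquad q=0,\ldots,p, \tag{6}$$

then $\sum_q\pi_q\Delta_q\ge-2A\pi_0$.

*Proof:* Fix $q\ge1$. Let $s=\alpha\lambda_{q-1}^-$ and $G=\lambda_{q-1}^-/\lambda_q^+$, so that

$$L_{j_q}\mu_q=(1+\ln G)\min\{1,s/G\}^{1/16}.$$

We have $(1+\ln y)y^{-1/16}\le7$ for $y\ge1$. Hence this quantity is at most $1+\ln s$ if $s\ge G$, at most $7+\ln s$ if $1\le s<G$, and at most $7s^{1/16}$ if $s<1$. In every case,

$$L_{j_q}\mu_q\le\gamma_{q-1}+7\mu_{q-1}.$$

Let $\Gamma=\sum_q\pi_q\gamma_q$ and $\Sigma=\sum_{q\ge1}\pi_q\mu_q$. Multiplying by $\pi_{q-1}/(2A)$ and summing gives $\Sigma\le\Gamma/(2A)+(\Sigma+\pi_0)/2$. Thus $A\Sigma\le\Gamma+A\pi_0$, and

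$$\sum_q\pi_q\Delta_q\ge\Gamma-A(\Sigma+\pi_0)\ge-2A\pi_0.\qquad\square$$

*Proof of Theorem 2 (lower bound):* Choose $w^*$ so that

$$\lambda_i^2u_i(0)^2=S\sigma^2/d,\qquad i=1,\ldots,d. \tag{7}$$

Use all $d-1$ cuts, so that $B_q=\{q+1\}$. For a deterministic step-size, (5) gives

$$\Delta_q:=\tfrac12\ln\frac{Eu_{q+1}(k+1)^2}{Eu_{q+1}(k)^2}\ge\tfrac12\ln f(\alpha_k\lambda_{q+1}).$$

The bounds on $f$ show that (6) holds with $A=7$, in which case $\pi_0=14^{d-1}/D_d$.

By Lemma 1, the sum $\sum_q\pi_q\ln(\lambda_{q+1}^2Eu_{q+1}^2)$ falls by at most $28\pi_0$ per step. Each logarithm is at most $\ln EJ$, and $\sum_q\pi_q\ge1$. Therefore

$$EJ(n)\ge(S\sigma^2/d)\,e^{-28\pi_0n}.$$

Since $\ln(S/d)\ge\frac12\ln S$, the lower bound follows. □

The upper bounds also share a framework. A *procedure* is a sequence of steps of bounded duration in which each step-size lies in $[0,1/\lambda_d]$ and is a function of the states visited so far. A *schedule* is a procedure whose step-sizes do not depend on the states. General procedures use $w^*$; we remove this dependence in Section IV.

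The *cost* of a procedure is

$$Q=\sum_k\alpha_k^2m(k).$$

Each term is known before its step is taken. We can therefore *truncate at budget* $\bar Q$, by stopping just before the cost would exceed $\bar Q$. Truncation changes nothing on the event $\{Q\le\bar Q\}$.

In statements about procedures, unprimed quantities are initial values and primed quantities are final values. The initial state is arbitrary. For $1\le j\le d$, define

$$H_j=\sum_{i\le j}u_i^2,\qquad J_j=\sum_{i\le j}\lambda_i^2u_i^2,\qquad W_j=\lambda_j^{-2}\Big(\sigma^2+\sum_{i>j}\lambda_i^2u_i^2\Big),\qquad N_j=H_j+W_j,$$

and let $H_0=J_0=0$. Whenever the terms are defined,

$$N_{j-1}\le N_j,\qquad \lambda_{j-1}^2W_{j-1}\le\lambda_j^2N_j,\qquad m\le J_{j-1}+\lambda_j^2N_j,\qquad \lambda_d^2N_d\le m. \tag{8}$$

**Lemma 2:**

a) Every procedure satisfies $Eu_i'^2\le u_i^2+3EQ$, and hence $EN_j'\le N_j+3d\,EQ$.

b) If $Q\le\bar Q$ surely, where $\bar Q$ is determined by the initial state, then $Eu_i'^{2r}\le(u_i^2+C\bar Q)^r$ for $r=2,4$.

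*Proof:* Part a) follows by summing (4).

For b), consider one step, and let $t^2=\alpha^2m$ and $X=\alpha eg_i$. Then $u_iEX\le0$, and $E|X|^l\le Ct^l$ for $l\le8$. Expanding the power gives

$$E(u_i+X)^{2r}\le u_i^{2r}+C(u_i^{2r-2}t^2+t^{2r})\le(u_i^2+C_1t^2)^r$$

for an absolute constant $C_1$. By Minkowski's inequality, $(u_i^2+C_1\times\text{unspent budget})^r$ is then a supermartingale. □

Let $T_j$ stand for either $D_j$ or $F_j$. We use two kinds of procedure.

- A *$j$-contraction* with parameter $\delta\in(0,1)$ has duration at most $C(\delta)T_j$ and satisfies
$$E\{Q+H_j'\}\le\delta N_j. \tag{9}$$
The $0$-contraction is the empty procedure.

- A *$j$-round* with parameter $\epsilon\in(0,\frac12]$ has duration at most $C(\epsilon)T_j$ and satisfies
$$EQ\le C_0\epsilon^2N_j,\qquad Eu_j'^2\le(1-\epsilon/2)u_j^2+C_0\epsilon^2N_j, \tag{10}$$
where $C_0$ depends only on $d$.

**Lemma 3:** If $j$-rounds and $(j-1)$-contractions exist for all parameter values, then so do $j$-contractions. They are schedules if the given procedures are schedules.

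*Proof:* Run $n=\lceil\epsilon^{-3/2}\rceil$ rounds, with $\epsilon$ so small that $(1+3dC_0\epsilon^2)^n\le2$. By Lemma 2a), the mean of $N_j$ after each round is at most twice its initial value. So the mean total cost is at most $2C_0n\epsilon^2N_j$, and the mean of $u_j^2$ ends below $(e^{-n\epsilon/2}+4C_0\epsilon)N_j$.

Now run a $(j-1)$-contraction with parameter $\epsilon$. Its cost plus the final $H_{j-1}$ has mean at most $2\epsilon N_j$, and it raises the mean of $u_j^2$ by at most $6\epsilon N_j$. All these multiples of $N_j$ tend to zero with $\epsilon$, which gives (9). □

*Proof of Theorem 2 (upper bound):* Take $T_j=D_j$. We prove by induction on $j$ that there are schedules of the following two kinds:

i) for each $\eta\in(0,1)$, a schedule of duration at most $C(\eta)D_j$ with

$$E\{\lambda_j^2Q+J_{j-1}'\}\le\eta\lambda_j^2N_j; \tag{11}$$

ii) $j$-contractions for all parameter values.

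For $j=1$, the empty schedule satisfies (11). Let $j\ge2$, $i=j-1$, and $G=\lambda_i/\lambda_j$. Repeat an $i$-contraction with parameter $\delta\le1/(66d)$ a total of $\bar n=\lceil3L_i\rceil+1\le5L_i$ times. Let $y_nN_j$ be the mean of $N_i$ after $n$ repetitions. We claim that

$$y_n\le2^{-n}+4G^{-2},\qquad 0\le n\le\bar n.$$

This holds for $n=0$ by (8). Suppose it holds up to some $n<\bar n$. Since $L_i\le G$, the first $n+1$ repetitions have mean cost at most

$$\delta(2+20L_iG^{-2})N_j\le22\delta N_j.$$

By (8) and Lemma 2a), the mean of $W_i$ after them is at most $2G^{-2}N_j$. The mean of $H_i$ is at most $\delta y_nN_j\le y_nN_j/2$. Adding these bounds proves the claim.

Since $2^{-3L_i}\le G^{-2}$, the $\bar n$ repetitions end with

$$E\{\lambda_i^2N_i'\}\le5\lambda_j^2N_j,\qquad E\{\lambda_i^2H_i'\}\le5\delta\lambda_j^2N_j.$$

Follow them with the schedule (11) of index $i$ and parameter $\delta$, whose cost we call $Q_2$. At its end,

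$$E\{\lambda_i^2Q_2+J_{i-1}'\}\le5\delta\lambda_j^2N_j,\qquad E\{\lambda_i^2u_i'^2\}\le20\delta\lambda_j^2N_j,$$

the second bound by Lemma 2a). Hence the combined schedule satisfies (11) with $47\delta$ in place of $\eta$. Its duration is at most $C(\delta)L_iD_i=C(\delta)D_j$. This proves i).

Next, run the schedule (11) with $\eta=\epsilon^2$, and then take one step of size $\epsilon/\lambda_j$. By (8) and Lemma 2a), the mean of $m$ before this step is at most $C\lambda_j^2N_j$. By (4), the result is a $j$-round. Lemma 3 now gives ii), and the induction is complete.

Finally, let one period consist of a $d$-contraction followed by the schedule (11) of index $d$, both with parameter $\delta$. The first part leaves the mean of $N_d$ at most doubled, because $W_d$ is constant. Therefore

$$EJ'\le(\delta+6\delta+2\delta)\lambda_d^2N_d\le9\delta(J+\sigma^2).$$

With $9\delta=\mathcal M/4$, we get $EJ\le4^{-\ell}S\sigma^2+\mathcal M\sigma^2/3$ after $\ell$ periods. Thus $C\ln S$ periods suffice. □

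## IV. SETTLING TIME FOR PRIOR AND POSTERIOR STEP-SIZE

For data-dependent step-size, we have the following results.

**Theorem 3:** Under A1)–A3), if $S\ge\max\{\kappa,d^2\}$, then

$$\tau_{\rm prior}\asymp F_d\ln S.$$

**Theorem 4:** Under A1)–A3), if $S\ge\max\{\kappa,d^2\}$, then $\tau_{\rm posterior}\asymp\ln S$.

*Remark 2:* Among covariances with spread $\kappa\ge e$, the largest values of $D_d$ and $F_d$ have orders $(\ln\kappa)^{d-1}$ and $(\ln\kappa)^{\lfloor d/2\rfloor}$. Indeed, $L_j\le1+\ln\kappa$ always holds, and geometrically spaced eigenvalues give $L_j\ge(\ln\kappa)/(d-1)$ for all $j$.

*Remark 3:* Feedback from the past helps precisely when two adjacent gaps are both large. For $d\ge3$, let $h=\max_j\min\{L_j,L_{j+1}\}$. Then

$$h\le D_d/F_d\le h^{d-1}.$$

The left inequality holds because an admissible set $I$ omits one member of each adjacent pair. The right one holds because $\{j:L_j>h\}$ is admissible.

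*Remark 4:* The lower bounds need only $S\ge d^2$, and they hold even for rules that know $w^*$.

We turn to the proofs.

*Proof of Theorem 3 (lower bound):* Take any set of cuts with no two consecutive. Then each interior block $B_1,\ldots,B_{p-1}$ contains at least two modes. Start from (7), and condition on the past, so that $u$ and $\alpha$ are fixed. Write $u_B$ for the subvector indexed by $B$, and let

$$X_q=\frac{u_{B_q}'}{|u_{B_q}|},\qquad Z=|X_p|,\qquad \Delta_p=\ln EZ,\qquad \Delta_q=\frac{E\{Z\ln|X_q|\}}{EZ}\quad(q<p).$$

The components of $X_q$ are polynomials of degree at most two in $(g,z)$, so Proposition 2 of the Appendix applies. By (5),

$$\|X_q\|_2\ge\max\{2^{-1/2},\ \alpha\sqrt m/|u_{B_q}|\}\ge\max\{2^{-1/2},\ \alpha\lambda_q^-\}. \tag{12}$$

In particular, every block stays nonzero almost surely. We claim that (6) holds with some $A\ge7$ depending only on $d$.

By (12), Proposition 2a) and b), and the Cauchy–Schwarz inequality, $\Delta_q\ge\gamma_q-C$ for every $q$. This proves the claim if $q=0$ or $\alpha\lambda_q^+\ge1/2$.

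Suppose then that $q\ge1$ and $s:=\alpha\lambda_q^+<1/2$. Here $\gamma_q=0$, and we must show that $\Delta_q\ge-Cs^{1/16}$. For $q=p$, this follows from $EZ\ge|EX_p|\ge1-s$.

For an interior block $B=B_q$, remove its contribution from the error by setting

$$\tilde e=e+\sum_{i\in B}\lambda_ig_iu_i,\qquad a=\|e-\tilde e\|_2.$$

Then $a\le\sqrt m$ and $\alpha a\le s|u_B|$. Define $\tilde X_q$ and $\tilde Z$ by using $\tilde e$ in place of $e$ in (2).

The pair $(\tilde e,\tilde Z)$ is independent of $g_B$. Given this pair, $\tilde X_q$ is spherically distributed about the unit vector $u_B/|u_B|$, in dimension at least two. Since $\ln|y|$ is subharmonic there,

$$E\{\tilde Z\ln|\tilde X_q|\}\ge0. \tag{13}$$

We have $\|\tilde X_q\|_2\ge1$ and $\|X_q-\tilde X_q\|_2\le Cs$. Apply Proposition 2c) to $X_q$ and $\tilde X_q$, and then to $\tilde X_q$ and $u_B/|u_B|$. This gives

$$\big\|\ln|X_q|-\ln|\tilde X_q|\big\|_2\le Cs^{1/16},\qquad \big\|\ln|\tilde X_q|\big\|_2\le C\big(\alpha\sqrt m/|u_B|\big)^{1/16}.$$

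Also, by (12),

$$\|Z-\tilde Z\|_2\le C\alpha a/|u_{B_p}|\le C(a/\sqrt m)\|Z\|_2\le C(a/\sqrt m)^{1/16}\|Z\|_2.$$

Now write

$$Z\ln|X_q|=\tilde Z\ln|\tilde X_q|+(Z-\tilde Z)\ln|\tilde X_q|+Z\big(\ln|X_q|-\ln|\tilde X_q|\big).$$

By (13), the three norm bounds, and $\alpha a\le s|u_B|$, the mean of the right side is at least $-Cs^{1/16}\|Z\|_2$. Since $\|Z\|_2\le C\,EZ$, the claim follows.

Now choose a set of cuts attaining $F_d$, and discard those with $L_j<4A$. The weights of Lemma 1 then satisfy $\pi_0\le C/F_d$ and $\Pi:=\sum_q\pi_q\in[1,2]$. Define

$$V=\prod_{q=0}^p\big(\lambda_q^-|u_{B_q}|\big)^{\pi_q}.$$

Jensen's inequality under the probability density $Z/EZ$, followed by Lemma 1, gives

$$\frac{EV'}V=E\Big\{Z\prod_{q<p}|X_q|^{\pi_q}\Big\}\ge\exp\Big(\sum_q\pi_q\Delta_q\Big)\ge e^{-2A\pi_0}.$$

We have $V\le J^{\Pi/2}$, and (7) gives $V(0)\ge(S\sigma^2/d)^{\Pi/2}$. Hence

$$EJ(n)\ge\big(EV(n)\big)^{2/\Pi}\ge(S\sigma^2/d)\,e^{-Cn/F_d}.$$

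The lower bound follows. □

For the upper bound, we need the following proposition.

**Proposition 1:** Take $T_j=F_j$. For $j=1,\ldots,d$, the following hold.

a) For each $\eta\in(0,1)$, there are a constant $K_j(\eta)$ and a procedure, called a *$j$-cleaning*, of duration at most $K_j(\eta)F_j$, such that

$$Q\le K_j(\eta)H_{j-1}\ \text{ surely},\qquad \Pr\{J_{j-1}'\le\eta\lambda_j^2N_j\}\ge1-\eta.$$

b) There are $j$-contractions for all parameter values.

We first use the proposition to finish the theorem.

*Proof of Theorem 3 (upper bound):* By rescaling, assume that $\sigma=\lambda_d=1$. Write $N=N_d=|u|^2+1$, so that $J\le\kappa^2N$. Let $\eta=2^{-d/2}\mathcal M/16$.

*Step 1: Known state.* A *cycle* has two halves. The first is a $d$-contraction with parameter $\delta$, truncated at budget $N$; let $u^+$ be its final state. The second is a $d$-cleaning with parameter $\eta$. We halt, using zero steps thereafter, once a cycle ends with $J\le3\eta$.

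By (9) and Markov's inequality, $\Pr\{|u^+|^2>\sqrt\delta N\}\le\delta+\sqrt\delta$. By Lemma 2b), $E|u^+|^8\le CN^4$. Hence $E|u^+|^4\le C\delta^{1/4}N^2$. Lemma 2b) also gives $E|u'|^4\le C(\eta)E|u^+|^4$. So for any $\omega>0$, we can choose $\delta$ to make both fourth moments at most $\omega N^2$.

The cycle halts if $|u^+|\le1$, the cleaning meets its target, and $u_d'^2\le\eta$. Therefore

$$\Pr\{\text{no halt}\}\le\eta+\omega(1+\eta^{-2})N^2.$$

Now $N'^2\le2|u'|^4+2$, $N\ge1$, and $\eta\le1/4$. A small enough $\omega$ thus gives $E\{N'^2;\text{ no halt}\}\le\frac34N^2$. After $\ell$ cycles,

$$\|J\|_2\le3\eta+\kappa^2(3/4)^{\ell/2}N(0).$$

Since $S\ge\kappa$, we can choose $\ell\asymp\ln S$ so that

$$\|J\|_2\le4\eta\quad\text{whenever }N(0)\le3S. \tag{14}$$

Pad the procedure with zero steps to a fixed duration $n_1$, where $\ell\le n_1\le CF_d\ell$.

*Step 2: Estimation.* Before running it, take $n_0$ zero steps and compute the least squares estimate $\hat w$ from these samples. Let $\Omega$ be the observable event that $\sum_{k<n_0}g(k)g(k)^T\succeq(n_0/2)I$. Chernoff bounds for the entries give $\Pr(\Omega^c)\le Ce^{-cn_0}$.

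Let $b^2=(\hat w-w^*)^TR(\hat w-w^*)$. On $\Omega$, we have $b^2\le2\chi^2/n_0$, where $\chi^2$ is chi-square with $d$ degrees of freedom given the regressors. Thus

$$E\{b^2;\Omega\}\le2d/n_0,\qquad E\{e^{n_0b^2/8};\Omega\}\le2^{d/2}. \tag{15}$$

On $\Omega^c$, keep the step-size at zero. On $\Omega$, run the procedure of Step 1 with $\hat w$ in place of $w^*$. This is a prior rule. Hats will denote quantities computed with $\hat w$. At all times, $|\hat u-u|\le b$ and $J\le2\hat J+2b^2$.

*Step 3: Effect of the estimation error.* Condition on the first $n_0$ samples, and suppose that $\Omega$ occurs.

First let $b\le1/2$. Then $\hat N(0)\le3S$, so (14) holds for $\hat J$ under the model in which $\hat w$ is the true weight vector. Under that model, the likelihood ratio of the true law of the next $n_1$ samples has second moment

$$\big(Ee^{b^2g_1^2}\big)^{n_1}=(1-2b^2)^{-n_1/2}\le e^{2n_1b^2}.$$

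By the Cauchy–Schwarz inequality, the true mean of the final $\hat J$ is at most $4\eta e^{n_1b^2}$.

Now let $b>1/2$. We have $m\le2(1+b^2)\hat m$ and $\hat N\le2(1+b^2)N$. By construction, each half-cycle has $\hat Q\le C\hat N$, so its true cost is at most $C(1+b^2)^2N$. By Lemma 2a), it multiplies the mean of $N$ by at most $Ce^{2b^2}$. Hence the final $J$ has mean at most

$$\kappa^2(S+1)C^{2\ell}e^{4\ell b^2}\le S^Ce^{4\ell b^2}.$$

Take $n_0\ge64n_1$. Then (15) gives

$$E\{e^{4\ell b^2};\,b>1/2,\,\Omega\}\le2^{d/2}e^{-n_0/64}.$$

Combining the cases, including $\Omega^c$, we obtain

$$EJ(n_0+n_1)\le8\eta\,2^{d/2}+4d/n_0+CS^Ce^{-cn_0}.$$

The first term equals $\mathcal M/2$. The others sum to at most $\mathcal M/2$ when $n_0$ is a large enough constant multiple of $n_1$. □

We must still prove Proposition 1. The next lemma is the source of the advantage over deterministic step-size: it shrinks $i$ modes in the time needed to contract $i-1$ of them.

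**Lemma 4:** There is an absolute constant $\beta<1$ with the following property. Suppose that $(i-1)$-contractions exist with $T_{i-1}=F_{i-1}$. Then for each $\theta\in(0,1)$, there is a procedure of duration at most $C(\theta)F_{i-1}$ such that

$$E\{(H_i')^{1/4}\}\le\beta H_i^{1/4}\quad\text{and}\quad EQ\le H_i\qquad\text{whenever }H_i\ge\theta N_i.$$

*Proof:* Take one step of size $\alpha=\epsilon_0|u_i|/\sqrt m\le\epsilon_0/\lambda_i$, and call the new state $u^+$. The cost is $\epsilon_0^2u_i^2$, and

$$u_i^+=u_i(1-\epsilon_0\zeta),\qquad \zeta=-{\rm sgn}(u_i)\,eg_i/\sqrt m,$$

with ${\rm sgn}(0)=1$. Here $E\zeta\ge0$, $E\zeta^2\ge1$, and $E|\zeta|^3\le15$. For all real $y$,

$$|1-y|^{1/2}\le1-y/2-y^2/8+C|y|^3$$

with an absolute $C$. So a small absolute $\epsilon_0\le1/2$ gives

$$E|u_i^+|^{1/2}\le\beta_0|u_i|^{1/2},\qquad \beta_0=1-\epsilon_0^2/16.$$

Also, $EN_i^+\le(1+3d)N_i$ by Lemma 2a).

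Now run an $(i-1)$-contraction with parameter $\delta$. Given $u^+$, the mean of $H_i'$ is at most $(u_i^+)^2+3\delta N_i^+$. By concavity and subadditivity of the fourth root,

$$E\{(H_i')^{1/4}\}\le\Big[\beta_0+\big(3\delta(1+3d)/\theta\big)^{1/4}\Big]H_i^{1/4}.$$

The mean cost is at most $[\epsilon_0^2+\delta(1+3d)/\theta]H_i$. Take $\beta=(1+\beta_0)/2$ and $\delta$ small. □

*Proof of Proposition 1:* We use induction on $j$, assuming both parts for all smaller indices.

a) For $j=1$, the empty procedure suffices. Let $j\ge2$, $i=j-1$, and $G=\lambda_i/\lambda_j$. Let $\rho$ be the initial value of $\lambda_j^2N_j$. Put

$$A_1=\Big(\frac5{\eta(1-\beta)}\Big)^4,\qquad A_2=\frac{5(1+3dA_1)}\eta,\qquad \eta'=\frac\eta{4A_2},\qquad \xi=\frac{\eta^2}{10(1+3K_i(\eta'))}.$$

Repeat the procedure of Lemma 4, with $\theta=\xi/(\xi+A_2)$, for as long as the state between repetitions satisfies

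$$\lambda_i^2H_i>\xi\rho\qquad\text{and}\qquad\lambda_i^2W_i\le A_2\rho.$$

These conditions imply $H_i\ge\theta N_i$. Let $\nu$ be the number of repetitions, and let $H^{(n)}$ be the value of $H_i$ after $n$ of them. Lemma 4 gives

$$E\{(H^{(n)})^{1/4};\,\nu>n\}\le\beta^nH_i^{1/4}.$$

Initially $\lambda_i^2H_i\le G^2\rho$. Using Markov's inequality for the first bound, and concavity and subadditivity for the second, we get

$$\Pr\{\nu>n\}\le\beta^n(G^2/\xi)^{1/4},\qquad E\{Q^{1/4}\}\le H_i^{1/4}/(1-\beta).$$

Stop after at most $C(\eta)L_i$ repetitions, and truncate at budget $A_1H_i$. For a suitable $C(\eta)$, each restriction takes effect with probability at most $\eta/5$.

For the restricted procedure, (8) and Lemma 2a) give $E\{\lambda_i^2W_i'\}\le(1+3dA_1)\rho$. So with probability at least $1-3\eta/5$, it ends with

$$\lambda_i^2H_i'\le\xi\rho,\qquad \lambda_i^2W_i'\le A_2\rho. \tag{16}$$

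If (16) fails, stop. If it holds, then $\lambda_i^2N_i'\le2A_2\rho$. Moreover $H_i'\le H_i$, because either no step was taken or initially $\lambda_i^2H_i>\xi\rho$. In this case, continue with an $i$-cleaning with parameter $\eta'$.

This cleaning ends with $J_{i-1}\le\eta\rho/2$, except with probability $\eta'\le\eta/5$. By Lemma 2a), the final $\lambda_i^2u_i^2$ has conditional mean at most

$$(1+3K_i(\eta'))\xi\rho=\eta^2\rho/10.$$

It therefore exceeds $\eta\rho/2$ with probability at most $\eta/5$.

Altogether, the final $J_i$ is at most $\eta\rho$ with probability at least $1-\eta$. The cost is at most $(A_1+K_i(\eta'))H_i$. The duration is at most

$$C(\eta)(L_iF_{i-1}+F_i)\le2C(\eta)F_j.$$

This proves a).

b) By Lemma 3, it suffices to construct a $j$-round. It has three parts:

1. Run a $(j-1)$-contraction with parameter $\epsilon^2$, reaching a state $u^{(1)}$.
2. Run a $j$-cleaning with parameter $1/2$, reaching a state $u^{(2)}$.
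3. On the event $\mathcal E=\{J_{j-1}^{(2)}\le\frac12\lambda_j^2N_j^{(1)}\}$, take one step of size $\epsilon/\lambda_j$.

Since $EH_{j-1}^{(1)}\le\epsilon^2N_j$, the first two parts have mean cost at most $C\epsilon^2N_j$. By (8), the third costs at most $\epsilon^2(N_j^{(1)}+N_j^{(2)})$, whose mean is also at most $C\epsilon^2N_j$. This is the first bound in (10).

By (4),

$$Eu_j'^2\le E\{(1-2\epsilon1_{\mathcal E})(u_j^{(2)})^2\}+C\epsilon^2N_j.$$

Given $u^{(1)}$, the event $\mathcal E$ has probability at least $1/2$, so $(1-2\epsilon1_{\mathcal E})^2$ has conditional mean at most $1-\epsilon$. The Cauchy–Schwarz inequality and Lemma 2b) then give

$$E\{(1-2\epsilon1_{\mathcal E})(u_j^{(2)})^2\mid u^{(1)}\}\le\sqrt{1-\epsilon}\,\big[(u_j^{(1)})^2+CH_{j-1}^{(1)}\big].$$

Finally, $E(u_j^{(1)})^2\le u_j^2+3\epsilon^2N_j$. Taking expectations gives the second bound in (10). □

Theorem 3 is now proved.

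*Proof of Theorem 4:* Whatever the step-size, $u'$ lies on the line through $u$ in direction $g$. Hence

$$E|u'|^2\ge|u|^2-E\{(u^Tg)^2/|g|^2\}=(1-1/d)|u|^2.$$

If the whole initial error is in mode $d$, then $EJ(n)\ge(1-1/d)^nS\sigma^2$. This proves the lower bound.

For the upper bound, rescale and estimate as in Step 2 of the proof of Theorem 3. On $\Omega$, take $n_0$ further steps of size

$$\alpha=\max\Big\{0,\ -\frac{\hat u^Tg}{e|g|^2}\Big\}.$$

When $e$ and $-\hat u^Tg$ have the same sign, this step reduces $|\hat u|^2$ by $(\hat u^Tg)^2/|g|^2$. Otherwise it does nothing.

For $\hat u\ne0$, these two Gaussian variables have correlation coefficient

$$\frac{\hat u^T\Lambda u}{|\hat u|\sqrt m}\ge-|\Lambda(u-\hat u)|=-b.$$

If $b\le1/2$, their signs agree with probability at least $1/3$. The law of $(\hat u^Tg)^2/(|\hat u|^2|g|^2)$ depends only on $d$ and has no atom at zero. It follows that $E|\hat u'|^2\le(1-c)|\hat u|^2$.

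For every $b$, the norm $|\hat u|$ is nonincreasing, and initially $|\hat u|^2\le2S+2b^2$. Using $J\le2\kappa^2|\hat u|^2+2b^2$ and (15), we obtain

$$EJ(2n_0)\le C\kappa^2Se^{-cn_0}+4d/n_0.$$

Since $S\ge\kappa$, a value $n_0\le C\ln S$ suffices. □

*Remark 5:* The gain of prior over deterministic step-size is special to real data. For circular complex Gaussian data and noise, with real step-sizes, (3) becomes

$$E|u_i'|^2=(1-s_i)^2|u_i|^2+\alpha^2m.$$

Thus (4) and (12) still hold. The upper bound of Theorem 2 used only (4). In the lower bound of Theorem 3, a single mode now has two real dimensions, so all $d-1$ cuts may be used. Both classes therefore have settling time of order $D_d\ln S$ for $S\ge d^2$.

### A. An Example

Let the eigenvalues be geometrically spaced, with $\kappa\ge e$ and $S\ge\max\{\kappa,d^2\}$. Theorems 1–4 give the following orders for the time constant $\tau_{\mathcal A}/\ln S$.

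| Taps | Fixed | Deterministic | Prior | Posterior |
|---|---|---|---|---|
| 2 | $\kappa$ | $\ln\kappa$ | $\ln\kappa$ | $1$ |
| 3 | $\kappa$ | $(\ln\kappa)^2$ | $\ln\kappa$ | $1$ |
| 4 | $\kappa$ | $(\ln\kappa)^3$ | $(\ln\kappa)^2$ | $1$ |
| 8 | $\kappa$ | $(\ln\kappa)^7$ | $(\ln\kappa)^4$ | $1$ |

With three taps, all four classes already have different orders.

The spread alone does not determine the answer. Four eigenvalues equal to $\kappa,\kappa,1,1$ give order $\ln\kappa$ for both deterministic and prior step-size, in contrast with the third row of the table.

## V. DISCUSSION AND CONCLUSIONS

The four step-size classes of [1] were introduced to study stability. We have found the best convergence speed of each class, up to constants, for every covariance of independent Gaussian data with a fixed number of taps. A predetermined schedule reduces the linear dependence on eigenvalue spread to a product of logarithmic gaps. For real data, dependence on the past reduces this to the largest product of nonadjacent gaps, and no prior rule can do better. Dependence on the current sample removes the remaining factors.

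The results have several limits.

- **Constants.** Those produced by the constructions grow rapidly with $d$. The theorems describe short filters with large spread, and make no claim that is uniform in the filter length.
- **Transients.** The error is controlled at the settling time. It can be very large just after a long step.
- **Information and complexity.** The schedule of Theorem 2 needs only the eigenvalues and has the per-sample cost of LMS. The rules of Theorems 3 and 4 use $R$ and a least squares estimate. Their role is to show that the lower bounds are the true limits of the classes.
- **Independence.** The regressors are independent over time, as in [1], so tapped delay lines are not covered.

Two questions remain open. One is whether a prior rule as simple as that of [2], freed from its upper step-size limit, can attain the order $F_d$. The other is how the two products change for a tapped delay line, where the past reveals all but one component of the current regressor.

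## APPENDIX

We use the following case of the Carbery–Wright inequality [15]. If $P$ is a nonzero real polynomial of degree at most four in a standard Gaussian vector, then

$$\Pr\{|P|\le\epsilon\|P\|_2\}\le C\epsilon^{1/4}\qquad\text{for all }\epsilon>0,$$

with an absolute constant $C$.

**Proposition 2:** Let $X$ and $Y$ be nonzero random vectors of the same dimension, whose components are polynomials of degree at most two in a standard Gaussian vector. Then, with absolute constants:

a) $E|X|\ge c\|X\|_2$;

b) $\big\|\ln(|X|/\|X\|_2)\big\|_2\le C$;

c) if $\|X\|_2,\|Y\|_2\ge1/2$, then $\big\|\ln|X|-\ln|Y|\big\|_2\le C\|X-Y\|_2^{1/16}$.

*Proof:* Apply the inequality to $P=|X|^2$, noting that $\|P\|_2\ge\|X\|_2^2$. This gives

$$\Pr\{|X|\le\epsilon\|X\|_2\}\le C\epsilon^{1/2}.$$

Part a) follows by taking a small fixed $\epsilon$. The same bound controls the negative part of the logarithm in b), and $\ln y\le y$ controls the positive part.

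Under the hypothesis of c), the bound also gives $E|X|^{-1/4}\le C$ and $E|Y|^{-1/4}\le C$. Since $\ln(1+y)\le16y^{1/16}$ for $y\ge0$,

$$\big|\ln|X|-\ln|Y|\big|\le16\Big(\frac{|X-Y|}{\min\{|X|,|Y|\}}\Big)^{1/16}.$$

By the Cauchy–Schwarz inequality, the mean square of the left side is at most

$$256\,\big(E|X-Y|^{1/4}\big)^{1/2}\big(E|X|^{-1/4}+E|Y|^{-1/4}\big)^{1/2}\le C\|X-Y\|_2^{1/8}.\qquad\square$$
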